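\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed,enumitem,hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{{\bf X}}
\newcommand{\B}{{\bf B}}
\newcommand{\D}{{\bf D}}
\newcommand{\E}{{\bf E}}
\newcommand{\bH}{{\bf H}}
\newcommand{\U}{{\bf U}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\x}{{\bf x}}
\newcommand{\w}{{\bf w}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\g}{{\bf g}}
\newcommand{\p}{{\bf p}}
\newcommand{\e}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bc}{{\bf c}}
\newcommand{\hy}{\hat y}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Matching the Best Scaling of Features and Examples \\ in Parallel First-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

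\begin{document}
\maketitle

\begin{abstract}
The speed of a parallel first-order method for $L_1$-regularized loss depends on how the columns of the data matrix $\X$ are scaled. For nonsmooth losses it also depends on how the rows are scaled. The best choice depends on the unknown solution $\w^*$, and every rule that looks only at $\X$ can lose a polynomial factor in the guarantee. We give a randomized method that matches, up to polylogarithmic factors, the guarantee of the best pair of scalings in hindsight. Its iterations take nearly linear work and polylogarithmic depth, and it applies to smooth losses, nonsmooth losses and linear programs. For the hinge and absolute losses it reaches accuracy $\epsilon$ after $\tO(1+\max_{|\bv|\le|\w^*|}\|\X\bv\|_1/\epsilon)$ matrix-vector products. Up to logarithms, this is never worse than the bounds of diagonally preconditioned primal-dual methods and of area convexity, and it can be polynomially better than both on the same instance.
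\end{abstract}

\section{Introduction}
Training a sparse linear predictor means solving
\begin{equation}\label{eq:problem}
\min_{\w\in\R^d} F(\w)=\min_{\w\in\R^d}\ \sum_{i=1}^n \ell_i(\x_i^T\w)+\lambda\|\w\|_1 ,
\end{equation}
where $\x_i^T$ is the $i$th row of a data matrix $\X\in\R^{n\times d}$ and the convex loss $\ell_i$ incorporates the label of example $i$. Lasso and sparse logistic regression have smooth losses. Sparse support vector machines and robust regression do not. If losses may take the value $+\infty$, the problem also expresses linear constraints. At large scale one prefers methods that mostly multiply by $\X$ and $\X^T$, since these products parallelize well.

Such methods need step sizes. For smooth losses, Luo, Haffner and Paiement \cite{LHP} compare three choices: the spectral radius $\rho$ of $\X^T\X$ used by FISTA \cite{BT}, the row sparsity $\kappa$ used by BOOM \cite{BOOM}, and a weighted sparsity $\bar\kappa$. They prove $\rho\le\bar\kappa\le\kappa$ for columns of unit norm. They attribute the observed advantage of BOOM to its implicit rescaling of the features, and they recommend normalizing the data first. This raises the question of which scaling is the right one. For nonsmooth losses the question has two sides, because smoothing \cite{Nes} and the primal-dual hybrid gradient method (PDHG) \cite{CP} need a scale for every example as well as for every feature. In practice these scales are computed from row and column norms \cite{PC,PDLP}.

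One line of work computes the scaling that minimizes the condition number of the matrix \cite{Qu,JLMSST}. Such a scaling cannot reflect which features the solution uses. A second line adapts step sizes during the run. AdaGrad and its primal-dual relatives \cite{DHS,ENV} pay for the $\ell_\infty$ diameter of the domain. Multidimensional backtracking \cite{KPSH} and online scaling \cite{GCYU} compete with the best diagonal preconditioner for smooth objectives, the former with a loss of order $\sqrt d$ and the latter asymptotically. A third line, Sherman's area convexity \cite{She,JT}, lets both scales move with the iterate. Its bound depends only on the magnitudes of the entries of $\X$, so, like the bound of BOOM, it misses the cancellations that the spectral radius sees.

In this work we show that both scalings can be learned during the run at a polylogarithmic price. We first define a measure of difficulty that is invariant under changes of units: the largest effect on the predictions of changing every weight by a $\delta$ fraction of itself. With $\delta=1/T$, this measure lies below the standard bounds for $O(T)$ steps of FISTA and PDHG under \emph{every} admissible diagonal scaling, including scalings chosen with knowledge of the solution. It also lies below the bound of area convexity.

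We then give a primal-dual method that attains this measure with $\tO(1/\delta)$ products, for arbitrary convex losses. The logarithms involve only $n$, $d$, $\delta$ and the failure probability, and not the magnitudes of the data or the solution. Finally, restarts turn the result into accelerated rates for smooth losses and for every degree of smoothness in between.

\section{Diagonal Scaling: A Common Benchmark}\label{sec:bench}
In this section we define the quantity that our method attains and compare it with existing guarantees. Absolute values and inequalities between vectors are coordinatewise. We write $a_+=\max\{a,0\}$, $a_-=(-a)_+$ and $\ell(\p)=\sum_i\ell_i(p_i)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

We need a way to price an error in one prediction. A \emph{gauge} is an even function $\omega_i:\R\to[0,\infty)$ that vanishes only at $0$ and satisfies
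\begin{equation}\label{eq:gauge}
\sigma\,\omega_i(e)\le\omega_i(\sigma e)\le\sigma^2\omega_i(e)\qquad\text{for all }\sigma\ge1 .
\end{equation}
Thus $\omega_i$ is continuous, and on $e>0$ the ratio $\omega_i(e)/e$ is nondecreasing while $\omega_i(e)/e^2$ is nonincreasing. Examples are $|e|^q$ for $1\le q\le2$ and $\min\{e^2,|e|\}$. Given a gauge for each example, let $\omega(\e)=\sum_i\omega_i(e_i)$ and define
$$ R(\w,\delta)=\max_{|\bv|\le\delta|\w|}\omega(\X\bv),\qquad \Gamma_q(\w)=\max_{|\bv|\le|\w|}\|\X\bv\|_q .$$
For $\omega_i(e)=|e|^q$ we have $R(\w,\delta)=(\delta\,\Gamma_q(\w))^q$.

Call positive diagonal matrices $\D,\E$ \emph{admissible} if $\X^T\E^{-1}\X\preceq\D$. Run PDHG from the origin with primal step sizes $\D^{-1}$ and dual step sizes $\E^{-1}$. By \cite{CP,PC}, the average $\bar\w$ of $2T$ iterates satisfies
$$\y^T\X\bar\w-\ell^*(\y)+\lambda\|\bar\w\|_1\le F(\w)+\frac{\w^T\D\w+\y^T\E\y}{2T}\qquad\text{for all }\w,\y .$$
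Maximizing over $\y$ replaces $\ell$ by a Moreau envelope. Hence there is a vector $\p$ such that
\begin{equation}\label{eq:pdhg}
\ell(\p)+\lambda\|\bar\w\|_1+\omega(\X\bar\w-\p)\le F(\w)+\mathcal B_{\D,\E}(\w,T),
\end{equation}
where
$$\mathcal B_{\D,\E}(\w,T)=\frac{\w^T\D\w}{2T}+\sum_{i=1}^n\sup_{e}\Big(\omega_i(e)-\frac{Te^2}{2E_i}\Big).$$
For $1$-Lipschitz losses and $\omega_i(e)=|e|$, the left side of Eq.~\eqref{eq:pdhg} is at least $F(\bar\w)$, and $\mathcal B$ is the familiar $(\w^T\D\w+\tr\E)/2T$. When the losses are constraints, $\omega$ measures their violation. The upper bound in Eq.~\eqref{eq:gauge} is natural here, since $\mathcal B$ is infinite if some $\omega_i$ grows faster than a quadratic.

\begin{lemma}\label{lem:bench}
For all $\w$, all $T$ and all admissible $\D,\E$, we have $R(\w,1/T)\le\mathcal B_{\D,\E}(\w,T)$. Moreover,
$$\Gamma_1(\w)\le\min\Big\{\sqrt{\w^T\D\w\cdot\tr\E},\ \sum_{i,j}|X_{ij}w_j|\Big\},$$
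and $\Gamma_2(\w)^2\le\w^T\D'\w$ for every diagonal $\D'\succeq\X^T\X$.
\end{lemma}
\begin{proof}
Let $|\bv|\le|\w|$. Then $\sum_i(\x_i^T\bv)^2/E_i\le\bv^T\D\bv\le\w^T\D\w$. Taking $e=\x_i^T\bv/T$ in the $i$th supremum gives the first claim. The two bounds on $\Gamma_1$ follow from the Cauchy--Schwarz and triangle inequalities. Taking $\E={\bf I}$ gives the bound on $\Gamma_2$.
\end{proof}

The two bounds on $\Gamma_1$ are the constants in the $1/T$ rates of PDHG and of area convexity, the latter on the best weighted $\ell_1$ ball containing $\w$. The bound on $\Gamma_2^2$ is the constant in the $1/T^2$ rate of FISTA with per-feature step sizes. The three options in \cite{LHP} are $\D'=\rho{\bf I}$, $\bar\kappa{\bf I}$ and $\kappa{\bf I}$.

\textbf{Size of the Gap.}
The gap is already polynomial in compressed sensing. Let $\X$ be a random sign matrix with $d=nk$ columns, where $k=\lfloor c_0n/\log n\rfloor$ and $c_0$ is a small constant. With high probability, every $k$ columns form a matrix of norm at most $2\sqrt n$, and every $k$-sparse $\w^*$ is the unique vector of least $\ell_1$ norm with predictions $\X\w^*$ \cite{FR}. By exact penalization, $\w^*$ is then the unique minimizer of $\|\X\w-\X\w^*\|_1+\lambda\|\w\|_1$ for small $\lambda>0$.

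Take any admissible $\D,\E$ computed from $\X$. Khintchine's inequality gives sign vectors $\y,\bv$ with $\y^T\X\bv\ge d\sqrt{n/2}$, so $\tr\D\cdot\tr\E\ge d^2n/2$. Split the features into $n$ groups of size $k$, and let $\w^*$ be the indicator of the group with the largest sum of $D_j$. Then
$$\sqrt{\w^{*T}\D\w^*\cdot\tr\E}\ge\frac{nk}{\sqrt2},\qquad \sum_{i,j}|X_{ij}w^*_j|=nk,\qquad\Gamma_1(\w^*)\le2n\sqrt k .$$
Both existing guarantees exceed $\Gamma_1$ by a factor of order $\sqrt k$, which is $d^{1/4}$ up to logarithms. Tuning the ratio of primal to dual step sizes does not change the first quantity.

\section{Primal-Dual Method: Learning Both Scalings}\label{sec:main}
We now construct a method that attains $R$. We work with the more general problem
\begin{equation}\label{eq:general}
\min_{\w\ge0}F(\w)=\min_{\w\ge0}\ \ell(\X\w)+\bc^T\w ,
\end{equation}
where each $\ell_i$ is closed, proper and convex, and $\X$ has no zero column. Problem \eqref{eq:problem} takes this form with the matrix $[\X,-\X]$ and $\bc=\lambda{\bf 1}$. Writing $\w$ as $(\w_+,\w_-)$ leaves $R$ unchanged.

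The inputs are the gauges, an accuracy $\epsilon>0$, a precision $\delta\in(0,1]$ and a failure probability $\alpha\in(0,1)$. We make no attempt to optimize constants, and set
$$\Lambda=\Big\lceil\log_2\frac{nd}{\delta\alpha}\Big\rceil+10,\quad \gamma=10^{-3},\quad L=10^4\Lambda,\quad T=\Big\lceil\frac{10^5\Lambda^2}{\delta}\Big\rceil,\quad\tau=\frac{\gamma T}{55d}.$$

\textbf{Preprocessing.}
Define $0<\underline e_i\le\overline e_i$ by $\omega_i(\underline e_i)=\epsilon/n$ and $\omega_i(\overline e_i)=\epsilon$. Let $h_i(e)=64\,e^2\omega_i(e')/e'^2$, where $e'$ is the point of $[\underline e_i,\overline e_i]$ closest to $|e|$. By Eq.~\eqref{eq:gauge}, $h_i$ is a gauge and
\begin{equation}\label{eq:h}
h_i(e)\ge64\big(\omega_i(e)-\epsilon/n\big)\ \text{ for all }e,\qquad h_i(e)\le64\,\omega_i(e)\ \text{ if }\omega_i(e)\le\epsilon .
\end{equation}
Also $\overline e_i\le n\underline e_i$, so $h_i(e)/e^2$ varies by a factor of at most $n$. Change the unit of each prediction so that $h_i(e)=2e^2$ near zero. Then change the unit of each weight so that the columns of $\X$ have unit norm. Neither change affects the statement of Theorem~\ref{thm:main}. For $k=0,1,\dots$, define the radii
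$$r_{i,k}=\sup\{r>0:\ h_i(2^kr)\ge2^kr^2\}\in(0,\infty].$$
They are nondecreasing in $k$ by Eq.~\eqref{eq:gauge}, and infinite once $2^k\ge n/2$.

\textbf{State.}
Example $i$ keeps a level $k_i$, an anchor $\hy_i$ and a counter $W_i$. We write $E_i=2^{k_i}T$ and $r_i=r_{i,k_i}$. To \emph{promote} the example is to add one to $k_i$ and reset $\hy_i$ and $W_i$ to zero. An example with infinite radius is never promoted. Hence $T\le E_i\le nT$, and each example visits at most $\Lambda$ levels.

Feature $j$ keeps two numbers $\theta_j,V_j\ge0$. We write $s_j=\theta_j/\sqrt{V_j}$ and $H_j=\tau\exp(s_j)$. In the algorithm, $V_j=0$ occurs only if every gradient $g_{t,j}$ so far equals $c_j\ge0$. In that case $\theta_j=0$, and we set $s_j=0$. The potential of a feature is
$$\Psi(\theta,V)=\tau V\big(\exp(s)-1-s\big)\ \text{ with }s=\theta/\sqrt V\ \text{ if }\theta>0,\qquad\Psi(\theta,V)=0\ \text{ if }\theta\le0 .$$
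Its derivative $\partial_\theta\Psi$ is $\tau\sqrt V(\exp(s)-1)$ for $\theta>0$ and zero otherwise. The diagonal matrices $\bH$ and $\E^{-1}$ act as the current primal and dual step sizes. Their stability is measured by
$$N=\|\E^{-1/2}\X\bH^{1/2}\|^2 .$$

\begin{figure}[t]
\begin{framed}
\noindent\textbf{Algorithm 1: Self-Scaling Primal-Dual Method}

\smallskip
\noindent Initialize $k_i=\hy_i=W_i=0$, $\ \theta_j=0$, $\ V_j=L(c_j)_-^2$, $\ \y_0=0$, $\ \g_0=\bc$.\\
\textbf{for} $t=1,\dots,T$ \textbf{do} (in parallel over features or examples)
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Set $z_{t,j}=\partial_\theta\Psi(\theta_j-g_{t-1,j},V_j)$.
\item For each example compute the trial values
$$p=\argmin_{p'}\Big\{\ell_i(p')-\hy_ip'+\frac{(p'-\x_i^T\z_t)^2}{2E_i}\Big\},\qquad y=\hy_i+\frac{\x_i^T\z_t-p}{E_i}.$$
If $y^2+W_i+(y-\hy_i)^2>r_i^2$, promote $i$ and try again. Otherwise accept: add $(y-\hy_i)^2$ to $W_i$, and set $p_{t,i}=p$ and $\hy_i=y_{t,i}=y$.
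\item Set $\g_t=\bc+\X^T\y_t$, $\ \theta_j\leftarrow(\theta_j-g_{t,j})_+$ and $V_j\leftarrow V_j+L(g_{t,j}-g_{t-1,j})^2$.
\item Run Algorithm 2.
\end{enumerate}
Output $\bar\w=\frac1T\sum_t\z_t$ and $\bar\p=\frac1T\sum_t\p_t$.

\bigskip
\noindent\textbf{Algorithm 2: Balancing}

\smallskip
\noindent Repeat the following pass. A subscript on a matrix denotes a row.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item Call feature $j$ \emph{active} if $s_j\ge4$. Let $\B$ be $\E^{-1/2}\X\bH^{1/2}$ with the inactive columns set to zero. Draw ${\bf G}\in\R^{n\times m}$ with independent $\mathcal N(0,1/m)$ entries, where $m$ is a large constant times $\Lambda$. Compute $\U=(\B\B^T)^\Lambda{\bf G}$.
\item Let $a_i=\|\U_i\|^2$, $\ b_j=\|(\B^T\U)_j\|^2$, $\ a=\sum_ia_i$ and $b=\sum_jb_j$. If $b\le\gamma a$, stop.
\item Find the least $\eta>0$ such that $\sum_{i\in I}a_i\ge a/100$ or $\sum_{j\in J}b_j\ge b/2$, where
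$$I=\{i:\eta a_i\ge E_ir_i^2\},\qquad J=\{j\text{ active}:L\eta b_j/4\ge H_jV_j/\Lambda\}.$$
\item Let $\Z_i=\sqrt{\eta/E_i}\,\U_i$, shortened to length $r_i$ if it is longer.
\item Add $\min\{L\|(\X^T\Z)_j\|^2,\,V_j/\Lambda\}$ to $V_j$. Add $\|\Z_i\|^2$ to $W_i$, and promote every example with $\hy_i^2+W_i\ge r_i^2$.
\end{enumerate}
\end{framed}
\end{figure}

The method is given in Algorithm 1. A feature whose gradient stays negative raises its own step size exponentially. An example whose multiplier moves too much halves its step size. The difficulty is that correlated features may all raise their step sizes and become unstable together. Algorithm 2 finds the unstable directions before the iterates move along them. It then updates $V_j$ and $W_i$ as if the multipliers had moved by $\Z$. We will see that this imaginary movement lowers the potential of the features by enough to pay for itself.

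Several ingredients are known. Step 1 uses an exponential potential from parameter-free online learning \cite{CB,MK}, with the previous gradient as a hint \cite{RS}. Step 2 is the method of multipliers with a doubling trick. Sketched matrix powers are used in packing SDP solvers \cite{ALO,JLT}. The new parts are the two-sided balancing step and the accounting that ties it to the features and the examples.

\begin{theorem}\label{thm:main}
With probability at least $1-\alpha$, Algorithm 1 uses $O(\Lambda^5/\delta)$ products of $\X$ or $\X^T$ with a vector, and its output satisfies $\bar\w\ge0$ and
$$\ell(\bar\p)+\bc^T\bar\w+\omega(\X\bar\w-\bar\p)\le F(\bu)+\delta\,\bc_-^T\bu+2\epsilon$$
simultaneously for all $\bu\ge0$ with $R(\bu,\delta)\le\epsilon$.
\end{theorem}

The proof uses two classical inequalities. The \emph{Lieb--Thirring inequality} \cite{Bha} states that $\tr({\bf C}^{1/2}{\bf M}{\bf C}^{1/2})^q\le\tr({\bf C}^q{\bf M}^q)$ for positive semidefinite ${\bf C},{\bf M}$ and integers $q\ge1$. \emph{Grothendieck's inequality} \cite{Pis} states that for a real matrix $(M_{ij})$ and unit vectors $\phi_i,\psi_j$ in any Euclidean space,
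$$\sum_{i,j}M_{ij}\langle\phi_i,\psi_j\rangle\le2\max_{\sigma_i,\sigma'_j\in\{\pm1\}}\sum_{i,j}M_{ij}\sigma_i\sigma_j'.$$

We also record some facts about $\Psi$. It is nonnegative. In $\theta$ it is convex and continuously differentiable, with second derivative at most $\tau\exp(\theta_+/\sqrt V)$. For $\theta>0$, the derivative $\partial_\theta\Psi=\tau\theta(\exp(s)-1)/s$ is nonincreasing in $V$. So is $\Psi$ itself, because
\begin{equation}\label{eq:dV}
-\partial_V\Psi=\tau\sum_{q\ge3}\Big(\frac q2-1\Big)\frac{s^q}{q!}\ge\frac\tau2\Big(\exp(s)-1-s-\frac{s^2}2\Big).
\end{equation}
The right side is at least $\frac\tau4\exp(s)$ when $s\ge3$. Finally, the columns of $\X$ have unit norm, so $H_j\le nTN$. Therefore
\begin{equation}\label{eq:cap}
N\le56\gamma\quad\Longrightarrow\quad s_j\le\ln(3080\,nd)\le\Lambda\ \text{ for all }j .
\end{equation}

The next three lemmas treat the features, the balancing step and the examples in turn.

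\begin{lemma}\label{lem:feature}
Fix a feature and drop its index. Let $\theta,V,s,H$ be its values at the start of iteration $t$, and let $\theta',V',s'$ be its values after step 3. If $s\le\Lambda$, then $s'\le s+2$ and
$$g_tz_t\le\Psi(\theta,V)-\Psi(\theta',V')+4H(g_t-g_{t-1})^2 .$$
\end{lemma}
\begin{proof}
Write $\Delta_q=g_q-g_{q-1}$. We first show that $-g_{t-1}\le\sqrt V$. We have $V\ge L(c_-^2+\sum_{q<t}\Delta_q^2)$ and $L\ge8\Lambda$. By Cauchy--Schwarz, any $2\Lambda$ or fewer of the numbers $c_-,|\Delta_1|,\dots,|\Delta_{t-1}|$ sum to at most $\sqrt V/2$. This proves the claim if $t\le2\Lambda$. Otherwise it follows from
$$\Lambda\sqrt V\ge\theta\ge-\sum_{q=t-2\Lambda}^{t-1}g_q\ge2\Lambda\Big(-g_{t-1}-\frac{\sqrt V}2\Big).$$

Hence $\tilde\theta=\theta-g_{t-1}$ is at most $(s+1)\sqrt V$. Since $\theta'=(\tilde\theta-\Delta_t)_+$ and $\sqrt{V'}\ge\max\{\sqrt V,|\Delta_t|\}$, we get $s'\le s+2$. By convexity,
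$$\Psi(\tilde\theta,V)\le\Psi(\theta,V)-g_{t-1}z_t .$$
It remains to show that
$$\Psi(\theta',V')=\Psi(\tilde\theta-\Delta_t,V')\le\Psi(\tilde\theta,V)-\Delta_tz_t+4H\Delta_t^2 .$$
If $\Delta_t\ge0$, replace $V'$ by $V$, which can only increase the left side, and expand $\Psi(\cdot,V)$ at $\tilde\theta$. The second derivative on the segment is at most $\tau\exp(s+1)\le8H$. If $\Delta_t<0$, expand $\Psi(\cdot,V')$ at $\tilde\theta$. The second derivative on the segment is at most $\tau\exp(s+2)\le8H$, and we have $\Psi(\tilde\theta,V')\le\Psi(\tilde\theta,V)$ and $\partial_\theta\Psi(\tilde\theta,V')\le z_t$. The argument includes the case $V=0$, where $\tilde\theta\le0$.
\end{proof}

Call a pass of Algorithm 2 \emph{accurate} if every $a_i$ and $b_j$ lies between $1/2$ and $3/2$ times its expectation over ${\bf G}$. These expectations are $((\B\B^T)^{2\Lambda})_{ii}$ and $((\B^T\B)^{2\Lambda+1})_{jj}$. By the chi-squared tail bound, given the past, a pass is inaccurate with probability at most $2(n+d)\exp(-m/32)$.

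\begin{lemma}\label{lem:balance}
Suppose Algorithm 2 starts with $N\le56\gamma$ and its passes are accurate. Then it stops after $O(\Lambda)$ passes with $N\le7\gamma$. Every pass that does not stop lowers $\sum_j\Psi(\theta_j,V_j)$ by at least $\frac12\sum_iE_i\|\Z_i\|^2$, where $E_i$ is the value at the start of the pass.
\end{lemma}
\begin{proof}
No pass increases $\bH$ or decreases $\E$. So $N\le56\gamma$ and $s_j\le\Lambda$ throughout. Let $\Pi_q=\tr(\B\B^T)^q$. H\"older's inequality gives
$$\Pi_{2\Lambda+1}\ge\big(\Pi_{2\Lambda+1}/n\big)^{1/(2\Lambda+1)}\,\Pi_{2\Lambda}\ge\tfrac12\|\B\|^2\Pi_{2\Lambda}.$$
Together with accuracy, this yields
\begin{equation}\label{eq:ab}
\tfrac16\|\B\|^2a\le b\le\|\B\|^2a .
\end{equation}
At termination we therefore have $\|\B\|^2\le6\gamma$. An inactive feature has $H_j\le\gamma T/d$, so the inactive columns add at most $\gamma$. Thus $N\le7\gamma$.

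Now consider a pass that does not stop, and let $\U'=\eta^{-1/2}\E^{1/2}\Z$. The shortened rows are those with $\eta a_i>E_ir_i^2$. By minimality of $\eta$, they carry less than $a/100$ of the mass $a$. Hence $\|\U-\U'\|_F^2\le a/100$, and Eq.~\eqref{eq:ab} gives $\|\B^T(\U-\U')\|_F^2\le0.06\,b$.

Call an active feature \emph{good} if $\|(\B^T\U')_j\|^2\ge b_j/4$. Any other active feature has $\|(\B^T(\U-\U'))_j\|^2\ge b_j/4$, and inactive features have $b_j=0$. So the good features carry at least $3/4$ of the mass $b$. For an active feature, $H_j\|(\X^T\Z)_j\|^2=\eta\|(\B^T\U')_j\|^2$. The increase $\Delta V_j$ of a good feature therefore satisfies
\begin{equation}\label{eq:good}
H_j\Delta V_j\ge\min\{L\eta b_j/4,\ H_jV_j/\Lambda\}.
\end{equation}
By minimality of $\eta$ again, the features for which the first term exceeds the second carry less than half of $b$. It follows that
$$\sum_{j\text{ active}}H_j\Delta V_j\ge\frac{L\eta b}{16}\ge\frac{L\gamma}{16}\,\eta a\ge\frac{L\gamma}{16}\sum_iE_i\|\Z_i\|^2 .$$
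Since $\Delta V_j\le V_j/\Lambda$, the pass lowers $s_j$ by at most $s_j/(2\Lambda)\le1/2$. By Eq.~\eqref{eq:dV}, the potential of an active feature drops by at least $H_j\Delta V_j/7$, and no other potential rises. As $L\gamma\ge100$, the claimed decrease follows.

It remains to count the passes. A pass replaces $\B$ by ${\bf C}^{1/2}\B{\bf C}'^{1/2}$, where ${\bf C},{\bf C}'$ are diagonal with entries in $[0,1]$. Neither factor increases any $\Pi_q$. There are two cases.
\begin{itemize}[leftmargin=20pt]
\item Suppose $\sum_{i\in I}a_i\ge a/100$. Every $i\in I$ has $\|\Z_i\|=r_i$ and is promoted, so $C_{ii}=1/2$. By accuracy, these rows carry at least $1/300$ of the trace of $(\B\B^T)^{2\Lambda}$. By Lieb--Thirring, $\Pi_{2\Lambda}$ is multiplied by at most $1-1/600$.
\item Suppose $\sum_{j\in J}b_j\ge b/2$. The good features in $J$ carry at least $b/4$, and hence at least $1/12$ of the trace of $(\B^T\B)^{2\Lambda+1}$. By Eq.~\eqref{eq:good} they have $\Delta V_j=V_j/\Lambda$. So their $s_j$ drops by at least $s_j/(4\Lambda)\ge1/\Lambda$, and $(C'_{jj})^{2\Lambda+1}\le1/2$. By Lieb--Thirring, $\Pi_{2\Lambda+1}$ is multiplied by at most $1-1/24$.
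\end{itemize}
The product $\Pi_{2\Lambda}\Pi_{2\Lambda+1}$ starts at no more than $n^2(56\gamma)^{4\Lambda+1}$. In a pass that does not stop we have $\|\B\|^2>\gamma$, so the product exceeds $\gamma^{4\Lambda+1}$. Thus there are $O(\Lambda)$ passes.
\end{proof}

For an example $i$, let $Q_{i,k}$ be the value of $\hy_i^2+W_i$ just before it leaves level $k$, or at the end of the run for its final level. Let $E_{t,i}$ be the value of $E_i$ at the start of iteration $t$. Define
$$S_i=\sum_k2^kQ_{i,k},\qquad P_i=\sum_{\text{passes}}E_i\|\Z_i\|^2 .$$
Let $\xi_i$ be the vector listing all real and imaginary movements of the example: first the numbers $y_{t,i}-y_{t-1,i}$ for $t=1,\dots,T$, and then the rows $\Z_i$ of all passes in order.

\begin{lemma}\label{lem:example}
Fix an example and drop its index. Then
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\sum_ty_t(\x^T\z_t-p_t)=\frac12(TS-P)$;
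\item $\sum_tE_t(y_t-y_{t-1})^2\le6TS$;
\item $\|\xi\|\,|e|\le6\sqrt\Lambda\,\big(h(e)+S/16\big)$ for every $e\in\R$;
\item $h(\x^T\bar\w-\bar p)\le8S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Here $r_k$ denotes the radius of level $k$. Let $\hy_t$ be the anchor of the trial accepted in iteration $t$. It is zero if there was a promotion since the previous accepted trial, and it is $y_{t-1}$ otherwise.

(i) A trial accepted at level $k$ has $\x^T\z_t-p_t=2^kT(y_t-\hy_t)$. The quantity $2y_t(y_t-\hy_t)=y_t^2-\hy_t^2+(y_t-\hy_t)^2$ is exactly the resulting change in $\hy^2+W$. A pass changes $\hy^2+W$ by $\|\Z_i\|^2$, and each level starts from zero. Summing over the levels gives (i).

(ii) We use $(y_t-y_{t-1})^2\le2(y_t-\hy_t)^2+2(\hy_t-y_{t-1})^2$. The first square is an increment of $W$. The second square, if nonzero, equals $y_{t-1}^2$, which is the final squared anchor of the level $k$ at which $y_{t-1}$ was accepted. In particular,
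\begin{equation}\label{eq:xi}
\|\xi\|^2\le2\sum_kQ_k .
\end{equation}
Levels only rise, so $\sum_tE_t(y_t-\hy_t)^2\le TS$. Now take a nonzero second square. If $E_t=2^kT$, then $E_ty_{t-1}^2\le2^kTQ_k$. Otherwise $E_t=2^{k'+1}T$ for a level $k'\ge k$ that was left during the balancing of iteration $t-1$. In that case $y_{t-1}^2\le r_k^2\le r_{k'}^2\le Q_{k'}$, so $E_ty_{t-1}^2\le2\cdot2^{k'}TQ_{k'}$. In both cases we charge a level that was left between the accepted trials $t-1$ and $t$, so no level is charged twice. The total is at most $2TS+4TS$.

(iii) Let $k$ maximize $Q_k$, and put $r=\sqrt{Q_k}/4$. By Eq.~\eqref{eq:xi}, $\|\xi\|\le\sqrt{2\Lambda Q_k}\le6\sqrt\Lambda\,r$, and we may assume $r>0$. Before any pass $\hy^2+W\le r_k^2$, and the pass adds at most $r_k^2$. So $Q_k\le2r_k^2$ and $r<r_k$. If $|e|\le2^kr$, then $r|e|\le2^kr^2\le S/16$. Otherwise $h(e)/|e|\ge h(2^kr)/(2^kr)\ge r$. In both cases $r|e|\le h(e)+S/16$.

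(iv) Let $K$ be the final level, and let $\hy^{(k)}$ be the final anchor of level $k$. Put $\hat e=2\sqrt{2^KS}$. Telescoping within each level and applying Cauchy--Schwarz gives
$$|\x^T\bar\w-\bar p|=\Big|\sum_{k\le K}2^k\hy^{(k)}\Big|\le\sqrt{2^{K+1}S}\le\hat e .$$
It suffices to prove $h(\hat e)\le2^{1-K}\hat e^2$, since the right side equals $8S$. For $K=0$ this holds by our normalization. For $K\ge1$, by the definition of $r_{K-1}$ and continuity, it holds if $\hat e\ge2^{K-1}r_{K-1}$. This is the condition $r_{K-1}^2\le16\cdot2^{-K}S$, which follows from
\begin{equation}\label{eq:last}
r_{K-1}^2\le4Q_{K-1}+16Q_K .
\end{equation}

If level $K-1$ was left during balancing, then $r_{K-1}^2\le Q_{K-1}$ and Eq.~\eqref{eq:last} holds. Otherwise some trial $y'$, with anchor $\hy$ and counter $W$, was rejected in an iteration $t$. The next trial $y''$ had anchor zero and was accepted, so $y''^2\le Q_K$. A trial multiplier is the proximal point
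$$\mathcal P_E(\hy)=\argmin_y\Big\{\ell^*(y)-y\,\x^T\z_t+\frac E2(y-\hy)^2\Big\}.$$
Both $\mathcal P_E$ and $\mathrm{id}-\mathcal P_E$ are nonexpansive, and $E\,|\mathcal P_E(0)|$ is nondecreasing in $E$ \cite{BC}. With $E=2^{K-1}T$, the last fact gives $|\mathcal P_E(0)|\le2|y''|$. Hence $|y'|$ and $|y'-\hy|$ are both at most $|\hy|+2|y''|$. The rejection now implies
$$r_{K-1}^2<W+2(|\hy|+2|y''|)^2\le W+4\hy^2+16y''^2\le4Q_{K-1}+16Q_K.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Initially $N\le\gamma$. Suppose $N\le7\gamma$ at the start of an iteration. By Eq.~\eqref{eq:cap} and Lemma~\ref{lem:feature}, steps 1--3 multiply each $H_j$ by at most $\exp(2)<8$, and they do not decrease $\E$. So Lemma~\ref{lem:balance} applies and restores $N\le7\gamma$, provided the passes are accurate.

There are thus at most $O(T\Lambda)$ passes up to the first inaccurate one. By a union bound, $m=O(\Lambda)$ makes all passes accurate with probability at least $1-\alpha$. We work on this event. A pass uses $O(m\Lambda)$ products, so the total is $O(T\Lambda^3)=O(\Lambda^5/\delta)$.

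Fix $\bu\ge0$ with $F(\bu)<\infty$ and $R(\bu,\delta)\le\epsilon$. Step 2 ensures $\y_t\in\partial\ell(\p_t)$, so
\begin{equation}\label{eq:lin}
\ell(\p_t)+\bc^T\z_t-F(\bu)\le\g_t^T\z_t-\g_t^T\bu-\y_t^T(\X\z_t-\p_t).
\end{equation}
We sum the three terms on the right over $t$. The total potential starts at zero and is nonnegative, and $\g_t-\g_{t-1}=\X^T(\y_t-\y_{t-1})$. Lemma~\ref{lem:feature}, Lemma~\ref{lem:balance} and Lemma~\ref{lem:example}(ii) therefore give
$$\sum_t\g_t^T\z_t\le28\gamma\sum_{t,i}E_{t,i}(y_{t,i}-y_{t-1,i})^2-\frac12\sum_iP_i\le\frac T4\sum_iS_i-\frac12\sum_iP_i .$$
The final values of $\theta_j,V_j$ satisfy $-\sum_tg_{t,j}\le\theta_j\le\Lambda\sqrt{V_j}$. The third term is given by Lemma~\ref{lem:example}(i), and the quantities $P_i$ cancel. By Jensen's inequality,
\begin{equation}\label{eq:key}
\ell(\bar\p)+\bc^T\bar\w-F(\bu)\le\frac\Lambda T\sum_ju_j\sqrt{V_j}-\frac14\sum_iS_i .
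\end{equation}

Every increase of $V_j$ comes from a real or imaginary movement of the multipliers, so
$$V_j\le L(c_j)_-^2+L\Big\|\sum_iX_{ij}\xi_i\Big\|^2 .$$
Apply Grothendieck's inequality with $M_{ij}=\|\xi_i\|X_{ij}u_j$, taking $\phi_i$ in the direction of $\xi_i$ and $\psi_j$ in the direction of $\sum_iX_{ij}\xi_i$. It gives a vector $\bv$ with $|\bv|=\bu$ such that
$$\sum_ju_j\Big\|\sum_iX_{ij}\xi_i\Big\|\le2\sum_i\|\xi_i\|\,|\x_i^T\bv| .$$
Let $\delta_0=\delta/64$. The choice of $T$ ensures $\Lambda\sqrt L/T\le\delta_0/(12\sqrt\Lambda)$. By Lemma~\ref{lem:example}(iii),
$$\frac\Lambda T\sum_ju_j\sqrt{V_j}\le\delta\,\bc_-^T\bu+\sum_i\frac{\|\xi_i\|\,|\delta_0\x_i^T\bv|}{6\sqrt\Lambda}\le\delta\,\bc_-^T\bu+\sum_ih_i(\delta_0\x_i^T\bv)+\frac1{16}\sum_iS_i .$$
Each $\omega_i(\delta_0\x_i^T\bv)$ is at most $\epsilon$. So Eqs.~\eqref{eq:h} and \eqref{eq:gauge} give
$$\sum_ih_i(\delta_0\x_i^T\bv)\le64\,\omega(\delta_0\X\bv)\le\omega(\delta\X\bv)\le\epsilon .$$
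Finally, Lemma~\ref{lem:example}(iv) and Eq.~\eqref{eq:h} give
$$\frac3{16}\sum_iS_i\ge\frac1{64}\sum_ih_i(\x_i^T\bar\w-\bar p_i)\ge\omega(\X\bar\w-\bar\p)-\epsilon .$$
Substituting the last three displays into Eq.~\eqref{eq:key} completes the proof.
\end{proof}

We now compare the theorem with Section~\ref{sec:bench}. For problem \eqref{eq:problem} we have $\bc_-=0$. Suppose that some admissible scaling, however it was found, gives $\mathcal B_{\D,\E}(\w,T_0)\le\epsilon$. Then $R(\w,1/T_0)\le\epsilon$ by Lemma~\ref{lem:bench}. So Algorithm 1 with $\delta=1/T_0$ achieves Eq.~\eqref{eq:pdhg} with error $2\epsilon$ after $\tO(T_0)$ products, without knowing $\w$, $\D$ or $\E$.

\textbf{Linear Programs.}
Let $\bc=0$, and let $\ell$ be the indicator function of $\{\p\le{\bf b}\}$. Suppose the system $\X\bu\le{\bf b}$, $\bu\ge0$ has a solution with $R(\bu,\delta)\le\epsilon$. Then $\tO(1/\delta)$ products yield $\bar\w\ge0$ with $\omega((\X\bar\w-{\bf b})_+)\le2\epsilon$. The entries of $\X$ may have any signs, and a target objective value can be included as one more row. The user chooses only how violations are priced.

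\section{Regularized Loss: Acceleration by Restarts}
In this section we turn Theorem~\ref{thm:main} into a bound on the objective itself that benefits from smoothness. We say that a finite convex loss $\ell_i$ has \emph{modulus} $\omega_i$ if $\omega_i$ is a gauge and
$$\ell_i(p+e)\le\ell_i(p)+ye+\omega_i(e)\qquad\text{for all }p,e\in\R\text{ and }y\in\partial\ell_i(p).$$
A $\beta$-smooth loss has modulus $\beta e^2/2$, a $1$-Lipschitz loss has modulus $2|e|$, and the logistic loss has modulus $\min\{e^2/8,|e|\}$. Different examples may have different moduli.

The restarted method begins at $\w_0=0$. At stage $k$ it picks $\y_k\in\partial\ell(\X\w_k)$ and moves this linear part of the loss into the cost:
$$\tilde\ell(\p)=\ell(\p)-\y_k^T\p,\qquad\tilde\bc=\bc+\X^T\y_k .$$
This leaves $F$ unchanged. It then runs Algorithm 1 on $\tilde\ell$ and $\tilde\bc$, with gauges $e\mapsto\omega_i(5e)$, accuracy $\epsilon$ and precision $\delta/5$, and calls the output $\w_{k+1}$. There are $K=\lceil\log_2(2/\delta^2)\rceil$ stages, each with failure probability $\alpha/K$.

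\begin{theorem}\label{thm:restart}
Suppose the losses in problem \eqref{eq:problem} or \eqref{eq:general} have moduli $\omega_i$, and some minimizer $\w^*$ satisfies $R(\w^*,\delta)\le\epsilon$. With probability at least $1-\alpha$, the restarted method uses $O(\Lambda^6/\delta)$ products and
$$F(\w_K)-F(\w^*)\le6\epsilon .$$
\end{theorem}
\begin{proof}
It suffices to treat problem \eqref{eq:general}. Let $\epsilon_k=F(\w_k)-F(\w^*)$. By optimality there is $\y^*\in\partial\ell(\X\w^*)$ with $\bc+\X^T\y^*\ge0$ and $(\bc+\X^T\y^*)^T\w^*=0$. For any $\e\in\R^n$,
$$\ell(\X\w^*)+\y^{*T}(\X\w_k+\e-\X\w^*)\le\ell(\X\w_k+\e)\le\ell(\X\w_k)+\y_k^T\e+\omega(\e).$$
The optimality conditions give $\ell(\X\w_k)-\ell(\X\w^*)-\y^{*T}\X(\w_k-\w^*)\le\epsilon_k$. Since $\omega$ is even, we obtain
\begin{equation}\label{eq:coco}
|(\y_k-\y^*)^T\e|\le\omega(\e)+\epsilon_k\qquad\text{for all }\e .
\end{equation}
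This holds for every $k\le K$, where $\y_K$ is any element of $\partial\ell(\X\w_K)$.

Let $(\w_{k+1},\bar\p)$ be the output of stage $k$, and put $\e=\X\w_{k+1}-\bar\p$. By convexity, $\tilde\ell(\bar\p)\ge\tilde\ell(\X\w_{k+1})-(\y_{k+1}-\y_k)^T\e$. Theorem~\ref{thm:main} then gives
$$\epsilon_{k+1}\le(\y_{k+1}-\y_k)^T\e-\omega(5\e)+\frac\delta5\,\tilde\bc_-^T\w^*+2\epsilon .$$
Applying Eq.~\eqref{eq:coco} to $5\e$, for both $k$ and $k+1$, shows that
$$(\y_{k+1}-\y_k)^T\e\le\tfrac15\big(2\omega(5\e)+\epsilon_k+\epsilon_{k+1}\big).$$
Next, $\bc+\X^T\y^*\ge0$ implies $\tilde\bc_-\le|\X^T(\y_k-\y^*)|$. So for a suitable $\bv$ with $|\bv|=\delta\w^*$, Eq.~\eqref{eq:coco} gives
$$\delta\,\tilde\bc_-^T\w^*\le(\y_k-\y^*)^T\X\bv\le\epsilon+\epsilon_k .$$
Together these bounds yield $\epsilon_{k+1}\le\epsilon_k/2+11\epsilon/4$. The modulus inequality at $\X\w^*$ and complementary slackness give $\epsilon_0\le\omega(\X\w^*)$, which is at most $\epsilon/\delta^2$ by Eq.~\eqref{eq:gauge}. Hence $\epsilon_K\le\epsilon/2+11\epsilon/2$.
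\end{proof}

The precision $\delta$ need not be known. One can try $\delta=1,1/2,1/4,\dots$ and keep the best output so far. For losses with modulus $\beta|e|^q$, where $1\le q\le2$, accuracy $\epsilon$ is therefore reached after
$$\tO\big(1+(\beta/\epsilon)^{1/q}\,\Gamma_q(\w^*)\big)$$
products. For $q=1$ this is the bound stated in the abstract. By Section~\ref{sec:bench}, it can improve on PDHG under any scaling computed from $\X$, and on area convexity, by $d^{1/4}$ up to logarithms on the same instance. For $q=2$ it matches FISTA under the best scaling of the features in hindsight.

The case $q=2$ also bears on the question of sparsity raised in \cite{LHP}. For normalized columns, let $\rho^*$, $\bar\kappa^*$ and $\kappa^*$ be the three constants of that paper, computed from the columns in the support of $\w^*$ only. The definition of $\Gamma_2$ and Lemma 1 of \cite{LHP} give
$$\Gamma_2(\w^*)^2\le\rho^*\|\w^*\|^2\le\bar\kappa^*\|\w^*\|^2\le\kappa^*\|\w^*\|^2 .$$
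So the sparsity that counts is the number of \emph{relevant} features in an example. The other features affect the number of products only through logarithms, however dense or correlated they are. If $\X$ and $\w^*$ are nonnegative, then $\Gamma_q(\w^*)=\|\X\w^*\|_q$ and no matrix constant remains. For least squares, a bound of this kind was known for a sequential coordinate method \cite{DLPS}.

\textbf{Parallel Implementation.}
We assume exact arithmetic and access to a proximal map and a subgradient of each scalar loss. The thresholds $\underline e_i,\overline e_i,r_{i,k}$ solve scalar equations, which have closed forms for all the gauges above. The matrix $\B$ is never formed, and $\eta$ is found by sorting and prefix sums. Apart from computing column norms, the method uses $\X$ only through products. Each iteration thus takes $\tO(\mathrm{nnz}(\X)+n+d)$ work and polylogarithmic depth, where $\mathrm{nnz}(\X)$ is the number of nonzero entries. The extra memory is $\tO(n+d)$.

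\textbf{Scope of the Comparison.}
We have compared proved guarantees. A particular run of PDHG or FISTA can be much faster than its guarantee, and our constants and logarithmic factors are large, so we make no claim about practical speed. The power of $\epsilon$ for $q=2$ agrees with the classical lower bound for deterministic methods \cite{Nem}. For some games over the simplex, better powers of $\epsilon$ are attainable by methods that do heavier computation between products; see \cite{KOS} and the references there. We do not know how many of our logarithmic factors are necessary.

\end{document}
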